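# A Generalized Newton Method for Absolute Value Equations with a Polynomial Step Bound under Regularity in a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Wei gave a generalized Newton method that solves $Ax-|x|=b$ in finitely many steps when the interval matrix $[A-I,A+I]$ is regular. Under the same assumption, we give a deterministic method with an explicit bound on the number of steps, in exact real arithmetic. The method receives a partition of the unknowns into $k$ blocks. It stops after at most $L^4\log(2n)\,(Cn^3L\sqrt{1+\kappa})^k$ steps, where $\kappa$ is a blockwise handicap and $L$ collects logarithmic quantities. With one block, this matches the best known dependence on the optimized handicap. If the regularity assumption extends from diagonal to block diagonal perturbations, then $\kappa=0$, and for fixed $k$ and rational data the number of steps is polynomial in the input length. Already with three blocks, this covers equations whose optimized handicap is exponentially large.

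**Keywords** Absolute value equation · Interval matrix · Generalized Newton method · Finite convergence · Handicap

## 1 Introduction

This paper concerns the number of Newton steps needed to solve the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with data $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Our standing assumption is that the interval matrix $[A-I,A+I]$ is regular: $A-D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$. Then (1) has exactly one solution $x^*$, and it is equivalent to a linear complementarity problem (LCP) with the P-matrix $M=(A+I)(A-I)^{-1}$ [1–3].

Mangasarian [4] studied the semismooth Newton iteration for matrices whose singular values exceed 1. Zhang and Wei [1, Theorem 2.1] combined it with smoothing Newton steps and proved global and finite convergence under regularity alone. Their theorem does not bound the number of steps.

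Such bounds are available through the LCP. In terms of the dimension, there are a deterministic bound $O(1.61^n)$ [5] and a randomized bound $O(1.4143^n)$ [6]. Interior point methods need a number of steps that is linear in the handicap $\hat\kappa$ of $M$ [7]. E.-Nagy and Végh [8] replaced $\hat\kappa$ by the optimized handicap $\hat\kappa^*$, its infimum over positive row scalings. Ma, Végh and Vladu [9] reduced the dependence to a square root. Together, these results give $\sqrt{1+\hat\kappa^*}$ times a polynomial in the input length. This is the best bound of its kind that we know. It rests on one scaling that must suit all Newton matrices at once, and $\hat\kappa^*$ can be exponential in the input length.

We let the scaling change with the iterate. The unknowns are divided into $k$ given blocks, and each block has its own smoothing parameter. The relevant handicap then has to be small only in one block for each vector, and that block may depend on the vector. An important case is that of a *block regular* matrix $A$: here $A-\Delta$ is nonsingular for every block diagonal $\Delta$ with $\|\Delta\|\le1$. With one block this is Mangasarian's condition, and with $n$ blocks it is the condition of Zhang and Wei. In terms of $M$ it is the Cartesian P-property [10, 11].

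In Sect. 2 we prove finite convergence, with an explicit bound, for every regular interval matrix and every partition. In Sect. 3 we show that the bound is polynomial for block regular matrices with fixed $k$, that it recovers the dependence $\sqrt{1+\hat\kappa^*}$ for $k=1$, and that it can be exponentially smaller than all the bounds above for $k=3$. We do not obtain a polynomial bound for all regular interval matrices.

The closest earlier works are [8] and [9]. From [9] we take the analysis of Newton's method in a weighted norm obtained from a theorem of Rump [12]. From [8] we take the idea of correcting a scaling when the method finds evidence against it, although we use a relaxation step [13] in place of the ellipsoid method. The new ingredients are a blockwise form of Rump's estimate and a path of well conditioned smoothing parameters. The path is supplied by Browder's fixed point theorem [14].

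Our notation is as follows. The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $t^\pm=\max\{\pm t,0\}$. The all-ones vector is $\mathbf 1$, and the unit vectors are $\mathbf e_i$. Absolute values, logarithms and exponentials of vectors are taken componentwise. Paths and cycles in a directed graph are simple, and a loop counts as a cycle. A *Newton step* solves one linear system whose matrix, up to row scaling, lies in $[A-I,A+I]$.

## 2 Generalized Newton Method

Put

$$F(x)=Ax-|x|-b,\qquad Q_i(v)=(Av)_i^2-v_i^2,$$

and

$$\Gamma=\max\Big\{1,\ \max_{D\in[-I,I]}\|(A-D)^{-1}\|_\infty\Big\}.$$

Fix a partition $\mathcal P=\{B_1,\dots,B_k\}$ of $\{1,\dots,n\}$. Let $\kappa\ge0$, and let $\omega\in\mathbb R^n$ be positive. We call $(\kappa,\omega)$ *admissible* for $\mathcal P$ if for every $v\ne0$ there is a block $B\in\mathcal P$ with

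$$\sum_{i\in B}\omega_iQ_i(v)^-<(1+4\kappa)\sum_{i\in B}\omega_iQ_i(v)^+. \tag{2}$$

For $y=(A-I)v$ we have $Q_i(v)=y_i(My)_i$. Thus, when $k=1$, the infimum of $\kappa$ over admissible pairs is the optimized handicap $\hat\kappa^*$ of $M$.

**Proposition 2.1** *Let $[A-I,A+I]$ be regular.*

(i) *Every $v\in\mathbb R^n$ satisfies $\|v\|_\infty^2\le\Gamma^2\max_iQ_i(v)^+$.*

(ii) *A pair that is admissible for a partition is admissible for all its refinements. The pair $(n\Gamma^2,\mathbf 1)$ is admissible for every partition.*

(iii) *The pair $(0,\mathbf 1)$ is admissible for $\mathcal P$ if and only if $A$ is block regular for $\mathcal P$.*

*Proof* (i) Let $\eta=(\max_iQ_i(v)^+)^{1/2}$. Then $|(Av)_i|\le|v_i|+\eta$ for all $i$. Hence $\|(A-D)v\|_\infty\le\eta$ for some $D\in[-I,I]$, and $\|v\|_\infty\le\Gamma\eta$.

(ii) If (2) holds for a disjoint union of sets, it holds for one of them. For $v\neq0$, part (i) gives $\sum_iQ_i(v)^+>0$ and

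$$\sum_iQ_i(v)^-\le n\|v\|_\infty^2\le n\Gamma^2\sum_iQ_i(v)^+.$$

So $(n\Gamma^2,\mathbf 1)$ is admissible for the partition with one block, and therefore for all partitions.

(iii) For this pair, (2) reads $\|(Av)_B\|>\|v_B\|$. It fails in every block exactly when $Av=\Delta v$ for some block diagonal $\Delta$ with $\|\Delta\|\le1$. □

Refining the partition can lower $\kappa$ from an arbitrarily large value to zero.

**Example 2.1** Let $n=3p$ and $\delta>0$, and let $J$ be the $p\times p$ all-ones matrix. Let $S_1,S_2,S_3$ be symmetric $p\times p$ matrices whose kernel is spanned by $\mathbf 1$ and whose other eigenvalues are at least 1. Suitably scaled Laplacians of connected graphs are examples. Set

$$A=I+\begin{pmatrix}S_1&\delta J&0\\0&S_2&\delta J\\ \delta J&0&S_3\end{pmatrix}.$$

This matrix is block regular for the three displayed blocks, so in particular $[A-I,A+I]$ is regular. To see this, let $v\ne0$ and write $v_{B_r}=t_r\mathbf 1+v'_r$ with $v'_r\perp\mathbf 1$. With indices modulo 3,

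$$\|(Av)_{B_r}\|^2-\|v_{B_r}\|^2\ge p\big[(t_r+p\delta t_{r+1})^2-t_r^2\big]+3\|v'_r\|^2.$$

If $t\ne0$, some $r$ has $t_{r+1}\ne0$ and $t_rt_{r+1}\ge0$, because 3 is odd. The right side is positive for that $r$. If $t=0$, it is positive for any $r$ with $v'_r\ne0$.

On the other hand, with $\gamma=2/(p^2\delta)$ and $\dagger$ denoting the pseudoinverse,

$$M=I+2(A-I)^{-1}=I+\begin{pmatrix}2S_1^\dagger&0&\gamma J\\ \gamma J&2S_2^\dagger&0\\0&\gamma J&2S_3^\dagger\end{pmatrix}.$$

The diagonal entries of $M$ lie in $[1,3]$. Suppose that $\gamma>3$ and that $(\kappa,\omega)$ is admissible for one block. Choose $i_r\in B_r$. Applying (2) to $v=(A-I)^{-1}(\mathbf e_{i_r}-\mathbf e_{i_{r+1}})$ gives

$$\omega_{i_{r+1}}(\gamma-3)\le3(1+4\kappa)\omega_{i_r}.$$

Multiplying the three inequalities, we obtain

$$1+4\hat\kappa^*\ge\frac{2}{3p^2\delta}-1. \tag{3}$$

We now describe the two kinds of Newton steps. The semismooth step solves $(A-D)\hat x=b$ for a diagonal sign matrix $D$. As in [1, Lemma 2.1], it returns $x^*$ whenever $Dx^*=|x^*|$.

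For the smoothing step, associate with each $x$ the vectors

$$z=(A-I)x-b,\qquad w=(A+I)x-b=Mz+2(A-I)^{-1}b.$$

Then $F(x)=\min\{z,w\}$. At the solution, $z^*=|x^*|-x^*$ and $w^*=|x^*|+x^*$. Given $Z>0$, define on $(0,Z)$

$$\psi(t)=\frac1{Z-t}-\frac1t,\qquad \sigma(t)=\sqrt{\psi'(t)}=\Big(\frac1{t^2}+\frac1{(Z-t)^2}\Big)^{1/2}.$$

The function $\psi$ is an increasing bijection onto $\mathbb R$, and $|\psi|\le\sigma$. If $\sigma(t)|t'-t|\le\tau<1$, then both $t$ and $Z-t$ change by a relative amount at most $\tau$. Hence

$$t'\in(0,Z),\qquad (1+\tau)^{-1}\le\sigma(t')/\sigma(t)\le(1-\tau)^{-1}. \tag{4}$$

On the domain $\mathcal X=\{x:z\in(0,Z)^n\}$ we use the smoothing function

$$f_i(x,u)=w_i+e^{2u_i}\psi(z_i),\qquad i=1,\dots,n,$$

with a parameter $u\in\mathbb R^n$. Put $G=G(x,u)=\operatorname{diag}(e^{2u_i}\sigma(z_i)^2)$. Then

$$f_x(x,u)=(M+G)(A-I)=(I+G)(A-D),\qquad D=(G-I)(G+I)^{-1}. \tag{5}$$

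This matrix is nonsingular by regularity. The smoothing Newton step replaces $x$ by $x-f_x(x,u)^{-1}f(x,u)$.

**Lemma 2.1** *For each $u\in\mathbb R^n$, the function $f(\cdot,u)$ has exactly one zero $x(u)\in\mathcal X$, and $x(u)$ is continuous in $u$. Denote the associated vectors by $z(u)$ and $w(u)$. If $Z\ge\|z^*\|_\infty$, then*

$$\|z(u)-z^*\|_\infty\le3\Gamma\max_ie^{u_i}. \tag{6}$$

*Proof* In the variable $z$, the zeros are the fixed points of $z\mapsto(\psi^{-1}(-e^{-2u_i}w_i))_i$. This map sends $[0,Z]^n$ into $(0,Z)^n$ and is continuous in $(z,u)$. A zero therefore exists by Brouwer's theorem. The difference $v$ of two zeros satisfies $Q_i(v)\le0$ for all $i$, since $\psi$ is increasing. So $v=0$ by Proposition 2.1(i). Uniqueness and compactness give continuity.

Let $v=x(u)-x^*$, $z=z(u)$ and $\eta=\max_ie^{u_i}$. Since $w_i^*(z_i-z_i^*)=w_i^*z_i\ge0$,

$$Q_i(v)=(z_i-z_i^*)(w_i(u)-w_i^*)\le e^{2u_i}\Big(\frac{z_i-z_i^*}{z_i}+\frac{z_i^*-z_i}{Z-z_i}\Big)\le\eta^2.$$

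The last step holds because one fraction is nonpositive and the other is at most 1. Thus $|(Av)_i|\le|v_i|+\eta$, and $\|v\|_\infty\le\Gamma\eta$ by Proposition 2.1(i). Since $z-z^*=(A-I)v$, this proves (6). □

The behavior of the smoothing step is governed by a scaled inverse Jacobian. For a matrix $Y$ and $c\in\mathbb R^n$, let $Y^c$ be the matrix with entries $e^{-c_i}Y_{ij}e^{c_j}$. For positive diagonal $G$, define

$$H(G)=G^{1/2}(M+G)^{-1}G^{1/2},\qquad K(x,u)=H(G(x,u))^u.$$

Using (5) and $I-D=2(I+G)^{-1}$, we find

$$H(G)=G(I+G)^{-1}-2S(A-D)^{-1}S,\qquad S=G^{1/2}(I+G)^{-1}.$$

The diagonal entries of $S$ are at most $1/2$, so

$$|H(G)_{ij}|\le2\Gamma. \tag{7}$$

Fix $\Lambda\ge1$. For an $n\times n$ matrix $Y$ and $\lambda>0$, let $\mathcal N(Y,\lambda)$ be the directed graph whose nodes are the indices $1,\dots,n$ and the blocks of $\mathcal P$. Its arcs are:

- a *matrix arc* $i\to j$ of gain $|Y_{ij}|/\lambda$, for all $i,j$;
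- an arc $i\to B$ of gain 1 and an arc $B\to i$ of gain $1/\Lambda$, whenever $i\in B$.

The gain of a path or cycle is the product of the gains of its arcs. Suppose that no cycle has gain above 1. For each node $\nu$, let $\pi_\nu$ be the largest gain of a path starting at $\nu$, the empty path having gain 1. Deleting a cycle from a walk cannot lower its gain, and so

$$|Y_{ij}|\pi_j\le\lambda\pi_i\quad\text{for all }i,j,\qquad \pi_B\le\pi_i\le\Lambda\pi_B\quad\text{for }i\in B. \tag{8}$$

Let $\lambda(Y)$ be the least $\lambda\ge6$ for which $\mathcal N(Y,\lambda)$ has no cycle of gain above 1. It is a maximum of finitely many continuous functions of $Y$, so it is continuous.

Let $V\in\{0,1\}^{n\times k}$ have the indicator vectors of the blocks as its columns. Replacing $Y$ by $Y^{V\theta}$, for $\theta\in\mathbb R^k$, changes the gain of no cycle, because the extra factors telescope.

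Finally, call $Y$ *$\lambda$-balanced* if some $\pi\in[1,\Lambda]^n$ satisfies $|Y_{ij}|\pi_j\le\lambda\pi_i$ for all $i,j$. The Bellman–Ford algorithm tests this in $O(n^3)$ operations. At the same cost, it finds a cycle of gain above 1 when there is one.

We shall use the following theorem of Rump [12], also stated in [9, Theorem 2.10].

*Let $W$ be a real $m\times m$ matrix such that no real $\xi\ne0$ satisfies $|W\xi|\ge|\xi|$. Then $|W_{12}W_{23}\cdots W_{m1}|\le(3+2\sqrt2)^m$.*

The next lemma is its blockwise form. For one block, weights with the resulting properties were constructed in [9].

**Lemma 2.2** *Let $(\kappa,\omega)$ be admissible for $\mathcal P$, let $\Lambda\ge\sqrt{1+\kappa}$, and put $c^*=-\frac12\log\omega$. Then $\lambda(H(G)^{c^*})=6$ for every positive diagonal $G$.*

*Proof* Write $\Omega=\operatorname{diag}(\omega)$ and $Y=H(G)^{c^*}=\Omega^{1/2}H(G)\Omega^{-1/2}$. Given $\alpha\ne0$, put

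$$\beta=Y\alpha,\qquad y=(M+G)^{-1}G^{1/2}\Omega^{-1/2}\alpha,\qquad v=(A-I)^{-1}y\ne0.$$

Then $y=G^{-1/2}\Omega^{-1/2}\beta$ and $My=G^{1/2}\Omega^{-1/2}(\alpha-\beta)$. Hence

$$\omega_iQ_i(v)=\beta_i(\alpha_i-\beta_i). \tag{9}$$

A cycle of $\mathcal N(Y,6)$ without matrix arcs has gain $1/\Lambda\le1$. Take any other cycle. List its matrix arcs in order as $i_1\to j_1,\dots,i_m\to j_m$, and put $j_0=j_m$. For each $s$ there are two possibilities:

- $i_s=j_{s-1}$, in which case we set $\gamma_s=1$;
- the cycle contains $j_{s-1}\to B\to i_s$, in which case we set $\gamma_s=\Lambda$ and call $s$ a *jump* in $B$.

Since the cycle is simple, $j_1,\dots,j_m$ are distinct and each block has at most one jump. Moreover, $i_s\notin\{j_1,\dots,j_m\}$ when $s$ is a jump.

Define $W_{st}=Y_{i_sj_{t-1}}/\gamma_s$. Suppose that $|W\xi|\ge|\xi|$ for some $\xi\ne0$, and take $\alpha=\sum_t\xi_t\mathbf e_{j_{t-1}}$. Then $|\beta_{i_s}|\ge\gamma_s|\xi_s|$ for all $s$. The expression (9) is nonpositive whenever $|\beta_i|\ge|\alpha_i|$. It can therefore be positive only at an index $j_{s-1}$ for which $s$ is a jump.

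It follows that (2) fails in every block without a jump. In a block $B$ with jump $s$, we have $\alpha_{i_s}=0$, and therefore

$$\sum_{i\in B}\omega_iQ_i(v)^-\ge\beta_{i_s}^2\ge(1+\kappa)\xi_s^2,\qquad \sum_{i\in B}\omega_iQ_i(v)^+\le\frac{\xi_s^2}{4}.$$

So (2) fails there too, contrary to admissibility.

Thus Rump's theorem applies to $W$. The gain of the cycle is $|W_{12}\cdots W_{m1}|/6^m$, which is at most 1. □

Set

$$h=\frac1{10^6n^2\Lambda},\qquad \ell=2+\lceil\log_2(n\Lambda)\rceil. \tag{10}$$

Call $x$ *accurate at $u$* if $\sigma(z_i(u))\,|z_i-z_i(u)|\le h$ for all $i$. By (4), such a point lies in $\mathcal X$.

**Lemma 2.3** *Let $\bar x$ be accurate at $\bar u$, and let $\bar K=K(\bar x,\bar u)$ be 10-balanced with weights $\pi\in[1,\Lambda]^n$. Let $\|u-\bar u\|_\infty\le h$.*

(i) *The first $\ell$ smoothing Newton iterates for $f(\cdot,u)$, started at $\bar x$, lie in $\mathcal X$. The last of them is accurate at $u$.*

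(ii) *Every $x$ that is accurate at $u$ satisfies $|K(x,u)_{ij}-\bar K_{ij}|\,\pi_j\le\pi_i$ for all $i,j$.*

*Proof* Put $\|s\|_\pi=\max_i|s_i|/\pi_i$ for vectors and $[Y]=\max_{i,j}|Y_{ij}|\pi_j/\pi_i$ for matrices. Then

$$\|s\|_\pi\le\|s\|_\infty\le\Lambda\|s\|_\pi,\qquad \|Ys\|_\pi\le n[Y]\|s\|_\pi,\qquad [YY']\le n[Y][Y'].$$

Newton's method is affinely invariant, so we may work with

$$s_i=\sigma(\bar z_i)(z_i-\bar z_i),\qquad g_i(s)=\frac{f_i(x,u)}{e^{2\bar u_i}\sigma(\bar z_i)}.$$

Let $\varepsilon=10^{-3}/n$ and $\mathcal B=\{s:\|s\|_\pi\le200nh\}$. On $\mathcal B$ we have $\|s\|_\infty\le\varepsilon/5$, so $x\in\mathcal X$ by (4). Write $\rho_i=\sigma(z_i)/\sigma(\bar z_i)$ and $\tau_i=e^{2(u_i-\bar u_i)}$. Both $|\log\rho_i|$ and $|\log\tau_i|$ are at most $\varepsilon/4$. Hence

$$|\rho_i\rho_j\tau_j-1|\le\varepsilon\quad\text{for all }i,j.$$

Differentiation gives

$$g'(s)=\bar K^{-1}+E,\qquad E=\operatorname{diag}(\tau_i\rho_i^2-1),\qquad |E_{ii}|\le\varepsilon.$$

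The inverse $X=g'(s)^{-1}$ satisfies $X=\bar K-\bar KEX$, so $[X-\bar K]\le[X]/100$. Consequently $[X]\le11$ and $[X-\bar K]\le0.11$. Since $K(x,u)_{ij}=\rho_i\rho_j\tau_jX_{ij}$, we get

$$[K(x,u)-\bar K]\le0.11+11\varepsilon<1\quad\text{on }\mathcal B. \tag{11}$$

Next we locate $x(u)$. Let $s^0$ correspond to $x(\bar u)$. Accuracy and (4) give $\|s^0\|_\infty\le2h$. Also,

$$g_i(s^0)=(\tau_i-1)\frac{\psi(z_i(\bar u))}{\sigma(\bar z_i)},$$

so $\|g(s^0)\|_\infty\le3h$ because $|\psi|\le\sigma$. The map $s\mapsto s-\bar Kg(s)$ has derivative $-\bar KE$, and hence Lipschitz constant at most $1/100$ on $\mathcal B$ in the norm $\|\cdot\|_\pi$. It moves $s^0$ by at most $30nh$. It is therefore a contraction of the ball of radius $31nh$ about $s^0$ into itself. Its fixed point $s^*$ corresponds to $x(u)$ by Lemma 2.1, and $\|s^*\|_\pi\le33nh$.

A point that is accurate at $u$ has $\|s-s^*\|_\infty\le2h$. It lies in $\mathcal B$, and (11) proves (ii).

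For $s\in\mathcal B$, integration along the segment from $s^*$ gives $g(s)=(\bar K^{-1}+\tilde E)(s-s^*)$, with $\tilde E$ diagonal and $|\tilde E_{ii}|\le\varepsilon$. The next Newton iterate $s'$ thus satisfies

$$\|s'-s^*\|_\pi=\|X(E-\tilde E)(s-s^*)\|_\pi\le22n\varepsilon\|s-s^*\|_\pi\le\tfrac1{32}\|s-s^*\|_\pi.$$

Starting from $s=0$, all iterates remain in $\mathcal B$. After $\ell$ steps, $\|s-s^*\|_\infty\le33nh\Lambda\,32^{-\ell}\le h/2$. Since $\rho_i\le2$ at $s^*$, this proves (i). □

The method explores a $k$-dimensional grid of smoothing parameters. It moves on from a grid point only when the Newton matrix there is balanced.

**Algorithm 2.1** Generalized Newton Method with Block Smoothing.

The input is $A$, $b$ and $\mathcal P$. Take the pairs $(\Lambda,R)=(2^i,2^j)$, with integers $i\ge0$ and $j\ge2$, in nondecreasing order of $\Lambda^kR^{k+2}$. For each pair, set $Z=e^{3R}$ and $c=0$, and define $h,\ell$ by (10). Perform at most $8R^2+1$ sweeps of the following form before passing to the next pair.

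*Step 1.* Form the grid

$$\mathcal G=\{c+V\theta:\ \theta\in(h\mathbb Z)^k\cap[-12nR,\,14nR]^k\}.$$

Two grid points are neighbors if their distance in the maximum norm is $h$. Start with no marks and an empty queue. Mark every $u\in\mathcal G$ with $\min_iu_i\ge8nR$, and put $(u,x^0)$ in the queue, where $x^0=(A-I)^{-1}(b+\frac Z2\mathbf 1)$.

*Step 2.* If the queue is empty, pass to the next pair $(\Lambda,R)$. Otherwise remove an element $(u,x)$. Put $d_i=-1$ if $z_i\ge e^{-R}$, and $d_i=1$ if not. Solve

$$(A-\operatorname{diag}(d))\hat x=b.$$

If $F(\hat x)=0$, stop and return $\hat x$.

*Step 3.* Compute $K=K(x,u)$. If $\mathcal N(K,8)$ has a cycle of gain above 1, let $i_1\to j_1,\dots,i_m\to j_m$ be its matrix arcs, replace $c$ by

$$c+\frac18\sum_{s=1}^m(\mathbf e_{i_s}-\mathbf e_{j_s}), \tag{12}$$

and end the sweep.

*Step 4.* If $K$ is 10-balanced, do the following for each unmarked neighbor $u'$ of $u$. Mark $u'$ and take $\ell$ smoothing Newton steps for $f(\cdot,u')$ from $x$. If an iterate leaves $\mathcal X$, abandon $u'$. Otherwise put $u'$ and the last iterate in the queue. In all cases, return to Step 2.

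The analysis rests on the existence of a connected set of parameters that crosses the grid and along which the Newton matrices are balanced. We obtain it from the following theorem of Browder [14]; see also [15].

*Let $T>0$, let $\Theta\subset\mathbb R^k$ be a compact box, and let $\varphi:[-T,T]\times\Theta\to\Theta$ be continuous. Then $\{(t,\vartheta):\varphi(t,\vartheta)=\vartheta\}$ has a connected subset that meets both $t=-T$ and $t=T$.*

**Lemma 2.4** *Let $R\ge\max\{4,\log\Gamma\}$, $Z=e^{3R}$ and $\|c\|_\infty\le R$. Write $K(u)=K(x(u),u)$. There is a connected set*

$$\mathcal C\subset\{c+V\theta:\theta\in[-12nR,14nR]^k\}$$

*with the following properties.*

(i) *For every $u\in\mathcal C$, the matrix $K(u)$ is $\lambda(K(u))$-balanced.*

(ii) *Some $u^+\in\mathcal C$ has $\min_iu_i^+\ge11nR$ and $\lambda(K(u^+))=6$.*

(iii) *Some $u^-\in\mathcal C$ has $\max_iu_i^-\le-9nR$.*

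*Proof* For $\theta\in\mathbb R^k$, put $u=c+V\theta$ and $Y=H(G(x(u),u))^c$. Then $K(u)=Y^{V\theta}$, so $\lambda(Y)=\lambda(K(u))$. Let $\pi$ be the vector of largest path gains in $\mathcal N(Y,\lambda(Y))$, and define

$$\Phi_r(\theta)=\log\pi_{B_r},\qquad r=1,\dots,k.$$

The map $\Phi$ is continuous, by Lemma 2.1 and the continuity of $\lambda(\cdot)$.

A path has fewer than $n$ matrix arcs, and $|H(G)_{ij}|/\lambda(Y)\le e^R$ by (7). Each index is at most once the head and at most once the tail of a matrix arc of the path. So the factors $e^{c_j-c_i}$ contribute at most $e^{nR}$ in total. Hence $\Phi$ takes values in $\Theta=[0,2nR]^k$.

Apply Browder's theorem with $T=12nR$ and $\varphi(t,\vartheta)=\Phi(t\mathbf 1+\vartheta)$. Let $\mathcal C$ be the image of the resulting connected set under

$$(t,\vartheta)\mapsto c+V(t\mathbf 1+\vartheta).$$

At a point of $\mathcal C$ we have $e^{\theta_r}=e^t\pi_{B_r}$. For $i\in B_r$, put $\pi'_i=\pi_i/\pi_{B_r}$. By (8), $\pi'\in[1,\Lambda]^n$ and

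$$|K(u)_{ij}|\frac{\pi'_j}{\pi'_i}=|Y_{ij}|\frac{\pi_j}{\pi_i}\le\lambda(K(u)).$$

This proves (i). Points with $t=T$ and $t=-T$ satisfy the bounds on $u^+$ and $u^-$.

It remains to evaluate $\lambda$ at $u^+$. Since $\sigma^2\ge8/Z^2$, we have $G_{ii}\ge e^{16R}$ there. Also $\|M\|_\infty\le1+2\Gamma\le3e^R$. Thus

$$H(G)=(I+G^{-1/2}MG^{-1/2})^{-1},\qquad \|H(G)-I\|_\infty\le2e^{-14R}.$$

All entries of $Y=H(G)^c$ are therefore at most 2 in absolute value. Every arc of $\mathcal N(Y,6)$ has gain at most 1, so $\lambda(Y)=6$. □

Let $x_{\min}$ be the smallest nonzero entry of $|x^*|$, with $x_{\min}=1$ if $x^*=0$.

**Theorem 2.1** *Let $[A-I,A+I]$ be regular, let $b\in\mathbb R^n$, and let $\mathcal P$ be any partition into $k$ blocks. Then Algorithm 2.1 is well defined and returns the solution of (1) after finitely many steps. For any pair $(\kappa,\omega)$ admissible for $\mathcal P$, the number of Newton steps is at most*

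$$L^4\log(2n)\,\big(Cn^3L\sqrt{1+\kappa}\big)^k, \tag{13}$$

*where $C$ is an absolute constant and*

$$L=\max\big\{3,\ \log\Gamma,\ \log\|b\|_\infty,\ \log(1/x_{\min}),\ \|\log\omega\|,\ \log(1+\kappa)\big\}.$$

*The algorithm needs no knowledge of $\kappa$, $\omega$ or $L$.*

*Proof* All queued points lie in $\mathcal X$, and all linear systems are nonsingular by regularity. A grid point enters the queue at most once per sweep. So the algorithm is well defined, and it spends finitely many steps on each pair $(\Lambda,R)$.

Admissible pairs exist by Proposition 2.1(ii). Fix one. Let $\Lambda$ and $R$ be the least powers of 2 with $\Lambda\ge\sqrt{1+\kappa}$ and $R\ge L$. We claim that the algorithm stops at this pair at the latest. Suppose that it does not.

*The number of corrections.* Let $c^*=-\frac12\log\omega$, so that $\|c^*\|\le R/2$. Suppose that Step 3 finds a cycle, and put $a=\sum_{s=1}^m(\mathbf e_{i_s}-\mathbf e_{j_s})$. Since $u-c$ is constant on blocks, the cycle has gain above 1 in $\mathcal N(H(G)^c,8)$. By Lemma 2.2, it has gain at most 1 in $\mathcal N(H(G)^{c^*},6)$. Taking logarithms and subtracting gives

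$$a^T(c^*-c)>m\log(4/3)>m/4.$$

As $\|a\|^2\le2m$, the correction (12) lowers $\|c-c^*\|^2$ by at least $m/16-m/32\ge1/32$. There are thus at most $8R^2$ corrections, and $\|c\|\le R$ throughout. Hence some sweep empties its queue without a correction. We consider that sweep, and call a grid point *visited* if it enters the queue.

*All queued points are accurate.* Let $\min_iu_i\ge8nR$. We have $\|w(u)\|_\infty\le3e^RZ+2e^{2R}\le e^{5R}$. Also $\Lambda\le2e^{R/2}\le e^R$, so $1/h\le e^{6nR}$. Therefore

$$Z|\psi(z_i(u))|=Ze^{-2u_i}|w_i(u)|\le e^{-8nR}\le h.$$

Since $\psi(Z/2)=0$ and $\psi'\ge8/Z^2$, it follows that $|z_i(u)-Z/2|\le Zh/8$. In particular $\sigma(z_i(u))\le8/Z$, and $x^0$ is accurate at $u$. By induction and Lemma 2.3(i), every later queued point is accurate at its parameter, and Step 4 abandons no neighbor.

*The sweep follows $\mathcal C$.* Take $\mathcal C$ from Lemma 2.4. Say that a grid point $u$ is *near* $\bar u\in\mathcal C$ if $\|u-\bar u\|_\infty\le h/2$. Since $1/h$ is an integer, each $\bar u\in\mathcal C$ has a near grid point. Any two distinct such points are neighbors.

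Let $\bar u\in\mathcal C$, $\bar K=K(\bar u)$ and $\bar\lambda=\lambda(\bar K)$. Suppose that a grid point $u$ near $\bar u$ is visited, and let $K$ be the matrix computed for it in Step 3. We prove two statements.

(a) *If $\bar\lambda\le9$, then all grid points near $\bar u$ are visited.* By Lemma 2.4(i), $\bar K$ is 9-balanced. Lemma 2.3(ii), with $\bar x=x(\bar u)$, shows that $K$ is 10-balanced. So all neighbors of $u$ are visited.

(b) *If $\bar\lambda\le10$, then $\bar\lambda\le9$.* Suppose that $9<\bar\lambda\le10$. Some cycle of $\mathcal N(\bar K,\bar\lambda)$ that contains a matrix arc has gain exactly 1. Take balancing weights $\pi$ from Lemma 2.4(i), and put $\pi_B=1$ for all blocks. Then (8) holds for $\bar K$ and $\bar\lambda$. The product of these inequalities around the cycle is an equality, so each of them is an equality. On the matrix arcs of the cycle, therefore, $|\bar K_{ij}|\pi_j=\bar\lambda\pi_i$. Lemma 2.3(ii) now gives

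$$|K_{ij}|\pi_j\ge(\bar\lambda-1)\pi_i>8\pi_i$$

on those arcs. The same cycle then has gain above 1 in $\mathcal N(K,8)$. This contradicts the choice of the sweep.

Let $\mathcal C_1$ be the set of $\bar u\in\mathcal C$ such that $\lambda(K(\bar u))\le9$ and some grid point near $\bar u$ is visited. It is closed in $\mathcal C$, and it contains $u^+$ by Step 1 and Lemma 2.4(ii).

It is also open in $\mathcal C$. Indeed, let $\bar u\in\mathcal C_1$, and let $\bar u'\in\mathcal C$ be sufficiently close to $\bar u$. Since the grid is finite, every grid point near $\bar u'$ is near $\bar u$, and so it is visited by (a). By continuity $\lambda(K(\bar u'))\le10$, and (b) gives $\bar u'\in\mathcal C_1$.

As $\mathcal C$ is connected, $\mathcal C_1=\mathcal C$. In particular, a grid point $u$ near $u^-$ is visited, and $\max_iu_i\le-8nR$.

*The semismooth step succeeds.* We have $\|z^*\|_\infty\le2\Gamma\|b\|_\infty\le Z$. For this $u$, inequality (6) gives

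$$\|z(u)-z^*\|_\infty\le3e^{R-8nR}\le\tfrac12e^{-R}.$$

The queued point is accurate, so $|z_i-z_i(u)|\le hz_i(u)$. If $x_i^*<0$, then $z_i^*\ge2e^{-R}$, and hence $z_i\ge e^{-R}$. If $x_i^*\ge0$, then $z_i^*=0$, and hence $z_i<e^{-R}$. Thus $\operatorname{diag}(d)x^*=|x^*|$, and Step 2 returns $x^*$. This contradiction proves the claim.

*The number of steps.* For a pair $(\Lambda',R')$, the grid has at most $(C_0n^3\Lambda'R')^k$ points, where $C_0=27\cdot10^6$. There are at most $9R'^2$ sweeps. In each sweep, a grid point accounts for $O(\log(2n\Lambda'))$ Newton steps.

Every pair that is tried satisfies

$$\Lambda'^kR'^{k+2}\le N:=\Lambda^kR^{k+2}\le4L^2\big(4L\sqrt{1+\kappa}\big)^k.$$

It follows that $\log\Lambda'=O(L)$ and that $O(L)$ values of $R'$ occur. For each $R'$, the numbers $\Lambda'^kR'^{k+2}$ sum to at most $2N$. The total is therefore

$$O\big(L(L+\log n)(C_0n^3)^kN\big),$$

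which gives (13). □

**Remark 2.1** The algorithm chooses its own starting points, so convergence requires no initial guess. In exact real arithmetic, with square roots and exponentials, its total work is $O(n^3)$ times the bound (13). We do not analyze rounding errors.

**Remark 2.2** When $\kappa=0$, eliminating all blocks but one leaves a monotone problem. This suggests a nested method in the spirit of the nested bisection in [6]. When $\kappa>0$, the reduced problems are in general neither linear nor monotone. Algorithm 2.1 treats both cases with Newton steps on the full system.

## 3 Comparison of Step Bounds

The constants above were chosen to keep the proofs short, and we make no claim about practical speed. We therefore compare proved bounds. In this section, $A$ and $b$ are rational, with total encoding length $\mathcal L$.

**Corollary 3.1** *Let $[A-I,A+I]$ be regular.*

(i) *Fix $k$. If $(\kappa,\mathbf 1)$ is admissible for the given partition into $k$ blocks, then Algorithm 2.1 takes a number of Newton steps polynomial in $\mathcal L$ and $\kappa$. If $A$ is block regular for that partition, the number is polynomial in $\mathcal L$.*

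(ii) *With one block, Algorithm 2.1 takes at most $\sqrt{1+\hat\kappa^*}\,\mathcal L^{O(1)}$ Newton steps.*

*Proof* The determinant and the cofactors of $A-D$ are affine in each diagonal entry of $D$, and the determinant has constant sign on $[-I,I]$. So the smallest modulus of the determinant and the largest modulus of each cofactor are attained at sign matrices. By Cramer's rule, $\log\Gamma$ and $\log(1/x_{\min})$ are polynomially bounded in $\mathcal L$. Part (i) now follows from Theorem 2.1 and Proposition 2.1(iii).

For (ii), take an admissible pair with $\kappa=\hat\kappa^*+1$. By Proposition 2.1(ii), $\log(1+\kappa)$ is polynomially bounded. It remains to remove $\|\log\omega\|$ from $L$.

The proof of Theorem 2.1 uses $\omega$ only through a vector $c^*$ such that $\|c^*\|\le L/2$ and $\lambda(H(G)^{c^*})=6$ for all $G$. With one block, a cycle that avoids the block node has a gain independent of $c^*$. The gain of a cycle $B\to i\to\cdots\to j\to B$ depends on $c^*$ only through the factor $e^{c_j^*-c_i^*}$. By (7), the condition on the cycle gains is therefore a system of difference constraints

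$$c_i^*-c_j^*\ge\gamma_{ij},\qquad -\infty\le\gamma_{ij}\le n\log\Gamma.$$

This system is feasible by Lemma 2.2. Its longest path solution lies in $[0,n^2\log\Gamma]^n$. Thus $\|\log\omega\|$ may be replaced by $2n^{5/2}\log\Gamma$ in the definition of $L$. □

Part (ii) has the same dependence on $\hat\kappa^*$ as the combination of [8] and [9]. We do not claim to match their polynomial factor.

Part (i) does not follow from that bound. In Example 2.1, take $\delta=4^{-n}$, and let $S_1,S_2,S_3$ and $b$ have encoding length polynomial in $n$. By (3), $\sqrt{1+\hat\kappa^*}$ is at least of order $2^n/n$. The guarantees for this family are listed in Table 1.

**Table 1** Guarantees for Example 2.1 with $\delta=4^{-n}$

| Method | Guarantee |
|---|---|
| Zhang and Wei [1] | finitely many steps |
| Szabó and Welzl [5] | $O(1.61^n)$ |
| Fearnley et al. [6] | $O(1.4143^n)$ in expectation |
| Handicap bounds [7–9] | a bound of order at least $2^n/n$ |
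| Algorithm 2.1, three blocks | $n^{O(1)}$ |

Branching on a few signs does not remove the large handicap in this example. The proof of (3) uses only one index from each block. It therefore applies to every principal submatrix of $M$ obtained by deleting fewer than $n/3$ indices.

## 4 Conclusions

We have given a generalized Newton method that solves the AVE in finitely many steps whenever $[A-I,A+I]$ is regular, together with the explicit bound (13). Allowing the scaling to vary by blocks replaces the optimized handicap by a blockwise handicap that is never larger and can be zero when the former is exponential. For rational data, the method needs polynomially many steps under block regularity with any fixed number of blocks. These conditions lie between those of Mangasarian and of Zhang and Wei.

The partition must be supplied, and the bound is exponential in the number of blocks. With $n$ blocks it is worse than enumerating all sign patterns. We leave open whether a good partition can be found efficiently, and whether the exponent $k$ can be reduced.

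## References

1. Zhang, C., Wei, Q.J.: Global and finite convergence of a generalized Newton method for absolute value equations. J. Optim. Theory Appl. **143**, 391–403 (2009)
2. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
3. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126**, 39–78 (1989)
4. Mangasarian, O.L.: A generalized Newton method for absolute value equations. Optim. Lett. **3**, 101–108 (2009)
5. Szabó, T., Welzl, E.: Unique sink orientations of cubes. In: Proc. 42nd IEEE Symposium on Foundations of Computer Science, pp. 547–555 (2001)
6. Fearnley, J., Gordon, S., Mehta, R., Savani, R.: Unique end of potential line. J. Comput. Syst. Sci. **114**, 1–35 (2020)
7. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
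8. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
9. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
10. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
11. Chen, X., Qi, H.: Cartesian P-property and its applications to the semidefinite linear complementarity problem. Math. Program. **106**, 177–201 (2006)
12. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. **266**, 1–42 (1997)
13. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Can. J. Math. **6**, 393–404 (1954)
14. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
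15. Solan, E., Solan, O.N.: Browder's theorem through Brouwer's fixed point theorem. Am. Math. Mon. **130**, 370–374 (2023)
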